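# Limits of predictive inference for count time series with unknown innovation distribution

Claude

*Autonomous unpublished manuscript*

**Abstract**

The uncertainty of a discrete forecast can be expressed by a confidence interval for the probability that the next observation falls into a preselected set. We ask how short such an interval can be if it must keep its level for every innovation distribution. Let $n$ be the sample size and $M$ a known bound on the stationary mean. For $n^4\le M\le e^n$, thinning probabilities at most $3/4$ and the least favourable set, the optimal expected length is of order $(\log M/n)^{1/2}$ for INAR(1) models and of order $(\log M/n)^{1/4}$ for random coefficient INAR(1) models. In the latter class, intervals that keep their level conditionally on the last observation cannot shrink at all. In the opposite direction, for every set and every $M$, we construct intervals with finite-sample coverage and expected length $O(n^{-1/2}\log^9(nM))$ for all stationary subcritical branching processes with immigration and mean at most $M$. Here both the thinning and the innovation distribution are unknown.

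## 1. Introduction

Many autoregressions for counts combine a thinning of the previous observation with an independent innovation. Binomial thinning gives the INAR(1) model of McKenzie (1985) and Al-Osh and Alzaid (1987). General thinning distributions give branching processes with immigration, see Latour (1998), which include the INARCH(1) model. Random thinning probabilities are studied by Zheng et al. (2007).

Freeland and McCabe (2004) and Faymonville, Jentsch and Paparoditis (2025), henceforth FJP, accompany forecasts of counts by confidence intervals for predictive probabilities. FJP develop parametric and non-parametric intervals, and their simulations show a conflict between efficiency and robustness. Their Remark 2.3(iii) points to a compromise: extend the parametric theory to models whose innovation distribution is unspecified.

For a fixed INAR process, this extension is supported by Drost et al. (2009), McCabe et al. (2011) and Faymonville and Jentsch (2025), who establish root-$n$ asymptotics and bootstrap validity. These results are pointwise in the unknown distribution. We are not aware of minimax results for this problem. The following example shows why they matter.

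**Example 1.1.** Consider an INAR(1) process with coefficient $\alpha=1/2$ and geometric innovations with mean $M/2$. The expected number of earlier visits to the state $X_n$ is at most $2n/M$. The non-parametric estimator of FJP therefore typically has no data to use when $n\ll M$. Yet if $X_s\le x$, then $X_{s+1}$ plus an independent $\mathrm{Bin}(x-X_s,\alpha)$ variable follows the predictive distribution at $x$. Thus many observations are informative, provided that the thinning mechanism can be learned well enough.

We determine how far this information reaches. Table 1 summarizes the results.

| Unknown, besides the innovation distribution | Unconditional coverage | Conditional coverage |
|---|---|---|
| INAR(1) coefficient | $(\log M/n)^{1/2}$ | between $(\log M/n)^{1/2}$ and $n^{-1/2}\log^9M$ |
| Entire thinning distribution | between $(\log M/n)^{1/2}$ and $n^{-1/2}\log^9M$ | the same bounds |
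| Law of a random coefficient | $(\log M/n)^{1/4}$ | $1$ |

*Table 1. Order of the optimal expected length for the least favourable set, at a fixed level of at least 90%, for large $n$ and $n^4\le M\le e^n$. Section 2 defines the classes and coverage notions.*

So the parametric rate does not extend uniformly even to the semi-parametric INAR(1) model. The loss remains polylogarithmic if the thinning distribution is also unspecified, and it becomes polynomial once the coefficient is random.

The closest earlier results concern other problems. De et al. (2020) find a logarithmic dependence on the size of the values when learning sums of independent integer variables. The exponent $1/4$ is familiar from convex aggregation (Tsybakov, 2003). Barber (2020) proves that intervals cannot shrink in distribution-free binary regression.

Our upper bounds use four known techniques: entropy increments of random walks (Kaimanovich and Vershik, 1983; Erschler and Karlsson, 2010), minimum distance selection (Devroye and Lugosi, 2001), a counting argument of Russo and Van Roy (2013), and averaging over window lengths (Han et al., 2023). The new ingredients are two properties of arbitrary convolution powers, Lemmas A.4 and A.5.

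Section 2 fixes the setting and Section 3 states the results. Section 4 discusses their scope and Section 5 concludes. The Appendix contains the proofs.

## 2. Prediction for Semi-parametric Count Time Series

### 2.1. Predictive Probabilities

We observe $X_1,\dots,X_n$, $n\ge2$, from a stationary Markov chain on $\mathbb N_0$. For a preselected $S\subset\mathbb N_0$, let
$$P_{S,x}=P(X_{t+1}\in S\mid X_t=x).$$
The target is $P_{S,X_n}$.

**Assumption 1** (Model classes). Let $M\ge1$. The process is stationary with $EX_t\le M$. Its innovations $\varepsilon_t$ are i.i.d. with an arbitrary law $G$ on $\mathbb N_0$ and are independent of the thinning. It belongs to one of the following classes.

(i) $\mathcal G_M$: we have $X_t=\sum_{j=1}^{X_{t-1}}Z_{t,j}+\varepsilon_t$, where the $Z_{t,j}$ are i.i.d. with an arbitrary law $F$ on $\mathbb N_0$ of mean less than one.

(ii) $\mathcal I_M$: the subclass of $\mathcal G_M$ in which $F$ is Bernoulli with parameter $\alpha\le3/4$.

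(iii) $\mathcal R_M$: we have $X_t=\alpha_t\circ X_{t-1}+\varepsilon_t$, where $\circ$ is binomial thinning and the $\alpha_t$ are i.i.d. with an arbitrary law $A$ on $[0,3/4]$.

**Remark 2.1.** Poisson laws $F$ and $G$ give the INARCH(1) model. For $M\ge2$, the class $\mathcal G_M$ thus contains all three processes simulated by FJP. It also contains processes arbitrarily close to a unit root.

### 2.2. Honest Confidence Intervals

Fix $\delta\in(0,0.1]$. An interval $I_n\subset[0,1]$ computed from the data is *honest* over a class $\mathcal P$ if
$$P(P_{S,X_n}\in I_n)\ge1-\delta\qquad\text{for all }P\in\mathcal P .$$
It is *conditionally honest* if, in addition, for all $P\in\mathcal P$,
$$P(P_{S,x}\in I_n\mid X_n=x)\ge1-\delta\qquad\text{whenever }P(X_n=x)\ge(nM)^{-2}.\tag{2.1}$$
The states exempted in (2.1) have total probability at most $3/(n\sqrt M)$, as is seen by applying Markov's inequality at $nM^{3/2}$. Define
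$$\ell_n(\mathcal P)=\sup_S\ \inf_{I_n\text{ honest}}\ \sup_{P\in\mathcal P}E|I_n|,$$
and define $\ell_n^{c}(\mathcal P)$ likewise with conditionally honest intervals. Below, $c$, $C$ and $n_0$ are positive absolute constants whose values may change.

## 3. Optimal Interval Lengths for Specific Models

### 3.1. The INAR(1) Model

**Theorem 3.1** (Optimal length for INAR(1) models).

(i) *If $n\ge n_0$ and $M\ge n^4$, then $\ell_n(\mathcal I_M)\ge c\min\{1,(\log M/n)^{1/2}\}$.*

(ii) *For all $n$ and $M$, we have $\ell_n(\mathcal I_M)\le C\delta^{-1}(\log(nM)/n)^{1/2}$.*

Without a bound on the mean, therefore, no sample size suffices uniformly over all sets. The processes used in (i) have bounded innovations and coefficients close to $1/2$. A weak periodic component in $G$ makes $x\mapsto P_{S,x}$ oscillate, and the frequency depends on digits of $\alpha$ that the data do not reveal.

### 3.2. Models with Unknown Thinning

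Since $\mathcal I_M\subset\mathcal G_M$, the lower bound also holds for $\mathcal G_M$. The next result shows that it is correct there up to a power of the logarithm.

**Theorem 3.2** (Nearly parametric intervals). *For every $S$, $n$, $M$ and $\delta$, there are intervals $I_n(x)$, $x\in\mathbb N_0$, such that every $P\in\mathcal G_M$ satisfies*
$$P\big(P_{S,x}\in I_n(x)\text{ for all }x\big)\ge1-\delta,\qquad E|I_n(X_n)|\le C\,\frac{\log^9(nM/\delta)}{\sqrt n}.$$
*In particular, replacing $\delta$ by $\delta(nM)^{-2}$ gives $\ell^c_n(\mathcal G_M)\le Cn^{-1/2}\log^9(nM/\delta)$.*

To describe the intervals, put
$$N=\lceil nM/\delta\rceil,\qquad R=\lceil3\log N\rceil,\qquad S'=S\cap[0,N^2].$$
Write $\mu_x=F^{*x}*G$ for the predictive distribution at $x$. For a signed measure $\nu$ on $\mathbb Z$, let $\|\nu\|_S=\sup_{z\in\mathbb Z}|\nu(S'+z)|$.

Section A.3 partitions $\{0,\dots,N\}$ into blocks. On each block, every $F$ has one of $e^{O(R^2)}$ *types*. Given the type, forecasting reduces to a polynomial regression with $R$ coefficients.

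**Algorithm 3.3** (Confidence intervals with unknown thinning).

*Step 1:* For each block, let $\mathcal T$ be the set of times $s$ at which $X_s$ lies in the block and $X_{s+1}$ is observed. For each type $e$ and each $s\in\mathcal T$, compute the forecast $\widehat\mu_s^e$ in (A.8) from the data up to time $s$.

*Step 2:* For each pair of types $e,e'$, use a fixed rule to choose $z_s\in\mathbb Z$ and $\sigma_s=\pm1$ with
$$\sigma_s(\widehat\mu^e_s-\widehat\mu^{e'}_s)(S'+z_s)=\|\widehat\mu^e_s-\widehat\mu^{e'}_s\|_S.$$

*Step 3:* Put $\rho=C_0R^{5/2}|\mathcal T|^{1/2}$, with $C_0$ a sufficiently large absolute constant. Retain a pair $(F,G)$ from $\mathcal G_M$ if, in every block,
$$\min_e\sum_{s\in\mathcal T}\|\widehat\mu_s^e-\mu_{X_s}\|_S\le\rho,\tag{3.1}$$
$$\max_{e,e'}\Big|\sum_{s\in\mathcal T}\sigma_s\big(\mathbf 1\{X_{s+1}\in S'+z_s\}-\mu_{X_s}(S'+z_s)\big)\Big|\le\rho.\tag{3.2}$$

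*Step 4:* Apply Steps 1–3, with the same $N$, to each stretch $X_{n-t+1},\dots,X_n$, $1\le t\le n$. Let $I_n(x)$ be the smallest closed interval containing $\mu_x(S)$ for all pairs that are retained every time.

### 3.3. The Random Coefficient INAR(1) Model

Theorem 3.2 relies on individuals being thinned independently. A common random coefficient changes the answer.

**Theorem 3.4** (Optimal length for random coefficient models).

(i) *If $n\ge n_0$ and $M\ge n^4$, then $\ell_n(\mathcal R_M)\ge c\min\{1,(\log M/n)^{1/4}\}$.*

(ii) *For all $n$ and $M$, we have $\ell_n(\mathcal R_M)\le C\delta^{-1}(\log(nM)/n)^{1/4}$.*

(iii) *If $n\ge n_0$ and $M\ge n^4$, there are a set $S$ and a process $P_0\in\mathcal I_M$ with $\alpha=1/2$ such that every interval that is conditionally honest over $\mathcal R_M$ has $E_0|I_n|\ge c$.*

By (iii), protection against a random coefficient forces long intervals even when the data come from an ordinary INAR(1) process.

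## 4. Practical Issues and Extensions

### 4.1. Scope of the Bounds

The lower bounds use large counts and an oscillating set $S$ that depends on $n$ and $M$. They do not contradict pointwise asymptotics, and they make no claim about sets such as $\{x:x\ge u\}$. The upper bounds hold for every set. Algorithm 3.3 establishes what is statistically possible; we do not provide an efficient implementation.

### 4.2. Larger Prediction Horizon

If $(X_t)$ belongs to $\mathcal G_M$, so does $(X_{ht})$. Applied to every $h$th observation, Theorem 3.2 therefore covers $h$-step predictive probabilities for $h<n$, with $n$ replaced by $\lceil n/h\rceil$.

## 5. Conclusions

For large counts and the least favourable set, leaving the innovation distribution of an INAR(1) model unspecified costs a factor of exactly $\sqrt{\log M}$ in interval length. Leaving the thinning distribution unspecified as well costs at most further logarithms, including under conditional coverage. Allowing a random coefficient halves the exponent of $n$ and rules out shrinking conditionally honest intervals. The optimal power of the logarithm for $\mathcal G_M$ remains open.

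## Appendix A. Auxiliary Results and Proofs

### A.1. Lower Bounds

Replacing $M$ by $\min(M,e^n)$ weakens the coverage requirements and leaves the claimed bounds unchanged. So assume $n^4\le M\le e^n$. All $o(\cdot)$ terms are uniform as $n\to\infty$. Put
$$m=\lfloor\sqrt M/2\rfloor,\quad\omega=2\pi/m,\quad L=\lfloor m^{0.7}\rfloor,\quad\eta=4L/m,\quad S=\{y:\cos\omega y>0\}.$$
Then $n\le C\sqrt m$ and $n\eta^2=o(1)$.

Let the innovations be distributed as $mU+V$, where $U,V\in\{0,\dots,m-1\}$ are independent and
$$P(U=u)=w(u):=\frac2m\sin^2\frac{\pi u}m,\qquad P(V=v)=\frac{1+\gamma\cos(\omega v+\beta)}m,\qquad0\le\gamma\le\tfrac12.$$
Set $w=0$ elsewhere. Let $A$ be uniform on $k$ of the points $a_j=\frac12+\frac{2j}m$, $L\le j\le2L$. For large $n$, the resulting process belongs to $\mathcal R_M$, and to $\mathcal I_M$ if $k=1$.

Let $B$ be the thinned value of a state $x$ and put $\varphi(x)=Ee^{i\omega B}$. Given $B$, the residue $W=(B+V)\bmod m$ has probabilities $(1+\gamma\cos(\omega v-\omega B+\beta))/m$. Summing over $S$ gives
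$$P_{S,x}=s_0+\gamma s_1\operatorname{Re}\big(e^{-i\beta}\varphi(x)\big),\tag{A.1}$$
where $s_0$ depends only on $m$ and $s_1=m^{-1}\sum_v(\cos\omega v)_+\ge1/4$.

The function $\chi(\alpha)=e^{-i\omega\alpha}(1-\alpha+\alpha e^{i\omega})$ satisfies $|\chi|\le1$, $|\chi'|\le2\omega^2$ and $\chi(1/2)=r:=\cos(\omega/2)$. Hence, for $x\le2m^2$,
$$\varphi(x)=r^x\widehat A(x)+O(\eta),\qquad r^x\ge c,\qquad\text{where }\widehat A(x)=\int e^{i\omega\alpha x}A(d\alpha).\tag{A.2}$$

Define a surrogate chain by $\widetilde X_{-4n}=mU_{-4n}$ and
$$\widetilde X_t=m\big(U_t+\lfloor\widetilde X_{t-1}/(2m)\rfloor\big)+W_t.$$
Here $W_t$ is generated from $x=\widetilde X_{t-1}$ as above, and $U_t$ is an independent copy of $U$. This chain stays in $[0,2m^2]$. For $\gamma=0$, its law $\mathbb Q$ does not depend on $A$ or $\beta$.

**Lemma A.1.** *The laws of $(X_1,\dots,X_n)$ and $(\widetilde X_1,\dots,\widetilde X_n)$ are within $o(1)$ in total variation. This also holds if $A$ is the point mass at $1/2$. For $A$ uniform on $k$ of the $a_j$, we have $E|\widehat A(\widetilde X_t)|^2=1/k$, and the Kullback–Leibler divergence of the surrogate path up to time $n$ from $\mathbb Q$ is at most $Cn\gamma^2(1/k+\eta^2)$.*

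**Proof.** From a state $x\le2m^2$, the true transition is obtained from the surrogate one by shifting $U$ by
$$\Delta=\lfloor(B+V)/m\rfloor-\lfloor x/(2m)\rfloor,\qquad|\Delta|\le2+|B-x/2|/m.\tag{A.3}$$
The last bound has second moment at most $Cm^2\eta^2$. Moreover,
$$\sum_u\big(\sqrt{w(u+\Delta)}-\sqrt{w(u)}\big)^2\le2\pi^2\Delta^2/m^2.$$
By convexity, the two transition laws have Hellinger affinity at least $1-C\eta^2$. With a common start, the path laws therefore have affinity at least $(1-C\eta^2)^{5n}=1-o(1)$.

Couple the true chain started from $mU_{-4n}$ with the stationary chain by using the same coefficients, the same immigrants and the same lifetimes for them. The chains agree once both initial populations have died out. This fails to happen by time $1$ with probability at most $2M(3/4)^{4n}=o(1)$.

Next, $e^{i\omega a_jmU}=(-1)^Ue^{2ij\omega U}$, and
$$Ee^{ih\omega U}=0\quad\text{for integers }h\not\equiv0,\pm1\pmod m.\tag{A.4}$$
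Thus the variables $e^{i\omega a_jmU}$ are orthonormal. Since $U_t$ is independent of $\widetilde X_t-mU_t$, we get $E|\widehat A(\widetilde X_t)|^2=1/k$. Finally, the $\chi^2$-divergence of $W$ from the uniform law is $\gamma^2|\varphi(x)|^2/2$. The chain rule and (A.2) give the last claim. $\square$

**Proof of Theorems 3.1(i) and 3.4(i):** We show that there is $c_1\in(0,1/4]$ with the following property. If
$$k\le\sqrt n\quad\text{and}\quad 0<n\gamma^2/k^2\le c_1\log M,\tag{A.5}$$
then no interval that is honest for the above processes with $\beta=0$ has expected length at most $c\gamma/\sqrt k$ under all of them. Theorem 3.1(i) then follows with $k=1$ and $\gamma=(c_1\log M/n)^{1/2}$. Theorem 3.4(i) follows with $\gamma=1/2$ and $k=\lceil(n/(c_1\log M))^{1/2}\rceil$.

By Erdős and Turán (1941), $\{L,\dots,2L\}$ contains a set of size at least $c\sqrt L$ in which the sums of unordered pairs are all distinct. Select $k$ disjoint groups of $D=\lceil m^{0.09}\rceil$ elements from it. Draw $j_1,\dots,j_k$ independently and uniformly from the respective groups, and let $A$ be uniform on $a_{j_1},\dots,a_{j_k}$. We work with the surrogate chain and put
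$$Z=k^{-1/2}\sum_{i=1}^k\cos(\omega a_{j_i}\widetilde X_n).$$
Average over $U_n$ using (A.4). Every vanishing signed sum of two or four of the $j_i$ cancels in pairs, so $EZ^2=1/2$ and $EZ^4\le3/4$. Hölder's inequality gives $E|Z|\ge0.408$.

Suppose an honest interval has expected length at most $c\gamma/\sqrt k$. By Markov's inequality and Lemma A.1, outside an event of probability at most $0.11$ it covers its target and has length at most $200c\gamma/\sqrt k$. Let $\psi\in\{-1,1\}$ be the sign of its midpoint minus $s_0$. For small $c$, (A.1) and (A.2) show that, outside that event, $\psi=\operatorname{sign}Z$ whenever $|Z|\ge0.001$. Hence
$$E\psi Z\ge0.408-2(3/4)^{1/4}(0.11)^{3/4}-0.002\ge0.05.\tag{A.6}$$

Let $\mathcal D$ consist of $W_n$ and the path up to time $n-1$. Let $b_j(\mathcal D)$ be the average of $\psi\cos(\omega a_j\widetilde X_n)$ over $U_n$. Bessel's inequality gives $\sum_jb_j^2\le1$. The list $\{j:|b_j|>0.02/\sqrt k\}$ therefore has at most $2500k$ elements. Let $H$ count the $j_i$ on this list. As $U_n$ is independent of $(\mathcal D,j_1,\dots,j_k)$,
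$$E\psi Z=k^{-1/2}E\sum_ib_{j_i}\le0.02+\sqrt{EH/k}.$$
If $\mathcal D$ were drawn from $\mathbb Q$ independently of the $j_i$, we would have $ED^H\le e^{2500k}$. The variational inequality for the Kullback–Leibler divergence, Lemma A.1 and $\eta^2\le1/k$ now give
$$\frac{EH}k\le\frac{Cn\gamma^2/k^2+2500}{\log D}.$$
Since $\log D\ge c\log M$, condition (A.5) with small $c_1$ and large $n$ yields $E\psi Z\le0.04$. This contradicts (A.6). $\square$

**Proof of Theorem 3.4(iii):** Let $P_0$ have $\gamma=0$ and $\alpha=1/2$, so that its predictive probability is always $s_0$.

Fix $x\le2m^2$. There is a $\beta$ such that at least $L/6$ of the angles $\omega a_jx$ lie within $\pi/6$ of $\beta$ modulo $2\pi$. Let $P^{(x)}$ have this $\beta$, amplitude $\gamma=1/2$, and $A$ uniform on these $a_j$. By (A.1) and (A.2), its predictive probability at $x$ exceeds $s_0$ by an absolute constant $c_2>0$. Since $n/L=o(1)$, Lemma A.1 shows that the law of $(X_1,\dots,X_{n-1})$ is within $o(1)$ of its counterpart under $\mathbb Q$, for both $P_0$ and $P^{(x)}$.

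Write $x=mq+v$ with $0\le v<m$. For either process, the transition probability from any state $z$ to $x$ is at most $3/m^2$. For $z\le2m^2$ it equals
$$m^{-1}w\big(q-\lfloor z/(2m)\rfloor\big)+O\big(m^{-2}(\gamma|\varphi(z)|+\eta)\big).$$
To see this, condition on $B$, use (A.3), and note that $w$ is $2\pi/m^2$-Lipschitz. Under $\mathbb Q$, the error at $z=\widetilde X_{n-1}$ has mean $o(m^{-2})$. Therefore, uniformly over events $\mathcal E$ determined by the data,
$$\big|P^{(x)}(\mathcal E,X_n=x)-P_0(\mathcal E,X_n=x)\big|=o(m^{-2}).$$
An interval shorter than $c_2$ misses one of the two targets. Applying (2.1) to both processes, and using $(nM)^{-2}=o(m^{-2})$, gives
$$P_0(|I_n|<c_2,\,X_n=x)\le2\delta P_0(X_n=x)+o(m^{-2}).$$
Sum over $x\le2m^2$. As $P_0(X_n>2m^2)=o(1)$, we obtain $P_0(|I_n|<c_2)\le2\delta+o(1)$. $\square$

### A.2. Upper Bounds for Binomial Thinning

We use two published facts.

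**(F1)** (Abbasi-Yadkori et al., 2011, Theorem 1). Let $\xi_s$ be martingale differences with $|\xi_s|\le1$, let $\phi_s$ be predictable vectors, and put $V_t=\mathrm{Id}+\sum_{s<t}\phi_s\phi_s^\top$. Write $\|v\|_{V^{-1}}^2=v^\top V^{-1}v$. With probability at least $1-\delta'$, for all $t$,
$$\Big\|\sum_{s<t}\phi_s\xi_s\Big\|^2_{V_t^{-1}}\le\log\det V_t+2\log(1/\delta').$$

**(F2)** (Cesa-Bianchi and Lugosi, 2006, Section 3.3). If the losses $f_t$ are such that $e^{-f_t/2}$ is concave, exponential weighting of $K$ forecasters has cumulative loss at most $2\log K$ above that of each forecaster.

We apply (F2) on $[0,1]$ to $f_t(p)=\lambda_t(p-\mathbf 1\{X_{t+1}\in S\})^2$, where $\lambda_t\in[0,1]$ is determined by $X_1,\dots,X_t$. Taking expectations, the combined forecast $\widehat p_t$ satisfies, for every forecaster $p^e$,
$$E\sum_{t\le n}\lambda_t(\widehat p_t-P_{S,X_t})^2\le E\sum_{t\le n}\lambda_t(p^e_t-P_{S,X_t})^2+2\log K.\tag{A.7}$$

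**Proof of Theorems 3.1(ii) and 3.4(ii):** Suppose that $n^{-1}\sum_tE|\widehat p_t-P_{S,X_t}|\le\Gamma$ throughout the class. By stationarity, the estimator $n^{-1}\sum_t\widehat p_t(X_{n-t+1},\dots,X_n)$ has mean absolute error at most $\Gamma$ for $P_{S,X_n}$. The interval of radius $\Gamma/\delta$ around it is honest. It remains to bound $\Gamma$. In this proof, put $N=\lceil nM\rceil$ and $\Lambda=\lceil7\log N\rceil$. We may assume $\Lambda\le n$.

*Random coefficients.* Here $P_{S,x}=E\,\mathrm{Bin}(x,\alpha_1)(S-\varepsilon_1)$. Round $\alpha_1$ to the grid $N^{-2}\mathbb Z\cap[0,1]$ and replace $\varepsilon_1$ by $\min(\varepsilon_1,N)$. For $x\le N$ this changes the expectation by at most $2/n$. Also $P(X_t>N)\le1/n$.

Now average over $k$ independent draws of the rounded pair (Maurey's argument). Some realization has mean squared error at most $1/k+5/n$ at $X_t$. There are at most $e^{Ck\log N}$ realizations, and we use them as forecasters. With $\lambda_t=1$ and $k=\lceil(n/\log N)^{1/2}\rceil$, (A.7) gives $\Gamma\le C(\log N/n)^{1/4}$.

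*Fixed coefficient.* Let $r_t=\#\{s<t:X_s\le X_t\}$. For $a$ in the same grid, put
$$p_t^a=\frac1{r_t}\sum_{s<t:\,X_s\le X_t}\mathrm{Bin}(X_t-X_s,a)(S-X_{s+1}),$$
with $p^a_t=0$ if $r_t=0$. For fixed $x$, on $\{X_s\le x\}$, the variable $\mathrm{Bin}(x-X_s,\alpha)(S-X_{s+1})$ has conditional mean $P_{S,x}$.

Apply (F1) with $\phi_s=\mathbf 1\{X_s\le x\}$ and $\delta'=N^{-3}$ for each $x\le N$. With probability at least $1-1/n$, the grid point $a$ nearest to $\alpha$ satisfies
$$(p_t^a-P_{S,X_t})^2\le C\Lambda/(r_t+\Lambda)\qquad\text{whenever }X_t\le N.$$
Take $\lambda_t=((r_t+\Lambda)/(2n))^{1/2}$. We claim that $E\sum_t\lambda_t^{-1}\le Cn$. Given this, the right side of (A.7) is at most $C\Lambda$, and Cauchy–Schwarz yields $\Gamma\le C(\Lambda/n)^{1/2}$.

To prove the claim, let $X'_t$ count the individuals present at time $t$ who immigrated after time $t-\Lambda$. Then $X'_t=X_t$ for all $1\le t\le n$, except with probability at most $nM(3/4)^\Lambda\le1/n$. Since $\lambda_t^{-1}\le\sqrt{2n}$, we may work with $X'$, whose stretches at distance $\Lambda$ or more are independent.

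Let $t>\Lambda$, condition on $X_t'=x$, and put $q(x)=P(X'_0\le x)$. The count $r'=\#\{1\le s\le t-\Lambda:X'_s\le x\}$ has mean $\bar r=(t-\Lambda)q(x)$ and variance at most $2\Lambda\bar r$. Chebyshev's inequality gives
$$E(r'+\Lambda)^{-1/2}\le(2/\bar r)^{1/2}+\Lambda^{-1/2}\min(1,8\Lambda/\bar r)\le C\bar r^{-1/2}.$$
Finally, $Eq(X'_t)^{-1/2}\le2$. Summing over $t$, and bounding each of the first $\Lambda$ terms by $\Lambda^{-1/2}$, proves the claim. $\square$

### A.3. The Upper Bound for Unknown Thinning

We return to $N$, $R$ and $S'$ from Section 3.2, so $N\ge10$ and $R\ge7$. Products of signed measures on $\mathbb Z$ denote convolutions. We write $\langle z\rangle$ for the unit mass at $z$, put $1=\langle0\rangle$, and let $\|\nu\|=\sum_z|\nu(z)|$. Then
$$\|\nu\|_S\le\|\nu\|,\qquad\|\nu\nu'\|_S\le\|\nu\|\,\|\nu'\|_S.$$

Partition $\{0,\dots,N\}$ into consecutive *blocks*. The block starting at $a$ has length
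$$b=\max\{1,\lfloor a/(10^4R^5)\rfloor\},$$
except that the last block is cut off at $N$. There are at most $CR^6$ blocks.

For a block with $b\ge2$, put $m=\lfloor a/(2R)\rfloor$, so that $m\ge2500R^4b$. Given $F$, define
$$|\nu|_1=\|\nu F^m\|,\qquad|\nu|_2=\|\nu F^{2m}\|.$$
Then $|\nu|_2\le|\nu|_1$ and $|\nu\nu'|_2\le|\nu|_1|\nu'|_1$. Also $\|\nu^rF^a\|\le|\nu|_2^r$ for $r\le R$. For probability measures $B_i$, both seminorms satisfy $|\prod_iB_i-1|\le\sum_i|B_i-1|$.

**Lemma A.2** (Small powers act like shifts). *For each integer $y\ge1$ there is an integer $z\in[0,2y]$ with $|F^y\langle-z\rangle-1|_1\le2\sqrt{yR/m}$.*

**Proof.** Let $H_j$ be the entropy of $F^j$. The increment $H_{j+1}-H_j$ is the mutual information between a sum of $j+1$ independent summands and its first summand. It is non-increasing in $j$ by data processing. Since $F^m$ has mean at most $m$, we have $H_m\le\log(e(m+1))\le R$. For $Z\sim F^y$, Pinsker's inequality gives
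$$E\|(\langle Z\rangle-F^y)F^m\|^2\le2(H_{m+y}-H_m)\le2yR/m.$$
Also $EZ\le y$. Each of the two variables exceeds twice the bound on its mean with probability less than $1/2$. $\square$

For a probability measure $B$, define
$$Q(B)=2\binom{2R}R^{-1}\sum_{j=1}^R(-1)^{j+1}\binom{2R}{R+j}B^{j^2-1}.$$

**Lemma A.3** (Approximate inversion). *Both $\|Q(B)\|$ and $\|1-BQ(B)\|$ are at most $\kappa:=2\sqrt R$. If $|B-1|_2\le1/(8R)$, then $\|(1-BQ(B))F^a\|\le N^{-2}$.*

**Proof.** We have
$$1-BQ(B)=\binom{2R}R^{-1}\sum_{j=-R}^R(-1)^j\binom{2R}{R+j}B^{j^2}.$$
The norm bounds follow from $\binom{2R}R\ge4^R/(2\sqrt R)$. Newton's formula reads
$$B^y=\sum_{r<R}\binom yr(B-1)^r+(B-1)^R\sum_{i=0}^{y-R}\binom{y-1-i}{R-1}B^i,$$
and the last sum has mass $\binom yR$. Insert $y=j^2$. The terms with $r<R$ are polynomials in $j$ of degree less than $2R$, so the alternating sum annihilates them. After multiplication by $F^a$, the remainder has norm at most
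$$\kappa\binom{R^2}R(8R)^{-R}\le\kappa e^{-R}\le N^{-2}.\qquad\square$$

Let $2^{q-1}<b\le2^q$, and note that $q\le R$. A *type* is an integer vector $e=(c_0,\dots,c_q)$ with $0\le c_i\le2^{i+1}$. There are at most $\exp(CR^2)$ types. For $0\le y<b$, let $c(y)$ be the sum of the $c_i$ over the positions $i$ of the non-zero binary digits of $y$. Put
$$K_e=2^{-q}\langle-c_0\rangle+\sum_{i<q}2^{-i-1}\langle2c_i-c_{i+1}-c_0\rangle,\qquad U_{e,y}=\langle c(y)\rangle\,Q\big(K_e^y\langle c(y)\rangle\big).$$
Then $K_e^y$ is a probability measure on $[-N^2,N^2]$. A block with $b=1$ has a single type, with $K_e=U_{e,0}=1$.

The next lemma says that, for a suitable type, $K_e$ cancels the drift of $F$ and leaves a polynomial dependence on the state.

**Lemma A.4** (Polynomial structure). *For each $(F,G)$ and each block, there are a type $e$ and signed measures $\nu_0,\dots,\nu_{R-1}$ of norm at most one such that, for $0\le y<b$,*
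$$\Big\|\mu_{a+y}K_e^y-\sum_{r<R}\binom yrb^{-r}\nu_r\Big\|\le N^{-2},\qquad\big\|(1-U_{e,y}K_e^y)\mu_{a+y}\big\|\le N^{-2}.$$

**Proof.** The case $b=1$ is trivial. Otherwise, use Lemma A.2 to choose $c_i$ such that $h_i=F^{2^i}\langle-c_i\rangle-1$ satisfies
$$|h_i|_1\le g_i:=2\sqrt{2^iR/m}.$$
Here $g_q\le1/(40R)$. With $v_i=\langle2c_i-c_{i+1}\rangle-1$, we have
$$(1+v_i)(1+h_i)^2=1+h_{i+1}.$$
This identity gives $|v_i|_1\le g_{i+1}+2g_i\le4g_i$, and then
$$|2h_i+v_i-h_{i+1}|_2=|2v_ih_i+(1+v_i)h_i^2|_2\le9g_i^2.$$
Multiply by $2^{-i-1}$ and sum over $i<q$. The terms in $h_i$ telescope. For $v=\sum_{i<q}2^{-i-1}v_i$ we obtain
$$|h_0+v|_2\le2^{-q}g_q+\tfrac92qg_0^2,\qquad|v|_1\le7g_0.$$
Since $FK_e=(1+h_0)(1+v)$,
$$|FK_e-1|_2\le\frac{g_q}b+\Big(\frac92q+7\Big)\frac{4R}m\le\frac1{20Rb}.$$
Now $\mu_{a+y}K_e^y=(FK_e)^y\mu_a$. Newton's formula gives the first claim with $\nu_r=b^r(FK_e-1)^r\mu_a$, the remainder having norm at most $1/R!\le N^{-2}$.

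For the second claim, put $B=K_e^y\langle c(y)\rangle$. Then
$$B-1=B\big(1-F^y\langle-c(y)\rangle\big)+\big((FK_e)^y-1\big).$$
Hence $|B-1|_2\le\sum_{i<q}g_i+1/(20R)\le3g_q+1/(20R)\le1/(8R)$. Lemma A.3 applies. $\square$

The next lemma transfers agreement between two models from observed states to a new state.

**Lemma A.5** (Transfer along additive relations). *For two pairs $(F,G)$ and $(F',G')$, put $d(x)=\|\mu_x-\mu'_x\|_S$. Suppose that $0\le j<R$ and that states in one block satisfy*
$$x+x_1+\dots+x_j=z_0+z_1+\dots+z_j.$$
*Then $d(x)\le12R\,\Sigma+C/N$, where $\Sigma=\sum_{i=1}^jd(x_i)+\sum_{i=0}^jd(z_i)$.*

**Proof.** If $b=1$, then $x=z_0$. So let $b\ge2$. Write $D_x=\mu_x-\mu_x'$, $y_i=x_i-a$ and $u_i=z_i-a$. Put $Y=\sum_{i=1}^jy_i$ and $W=\sum_{i=1}^ju_i$. Since $F^{y_i}\mu_{z_i}=F^{u_i}\mu_{x_i}$,
$$(F^{y_i}F'^{\,u_i}-F^{u_i}F'^{\,y_i})\mu_a'=F^{u_i}D_{x_i}-F^{y_i}D_{z_i}.$$
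Telescoping the products gives $\|(F^YF'^{\,W}-F^WF'^{\,Y})\mu'_a\|_S\le\Sigma-d(z_0)$. The assumed relation says $x-a+Y=u_0+W$, and therefore
$$F^YF'^{\,Y}D_x=F^WF'^{\,Y}D_{z_0}-F'^{\,u_0}(F^YF'^{\,W}-F^WF'^{\,Y})\mu'_a.$$
With $p=Rb\ge Y$, we conclude that $\|F^pF'^{\,p}D_x\|_S\le\Sigma$.

It remains to remove the two factors. Lemma A.2 with $y=p$ and Lemma A.3 provide $U$ and $T=1-UF^p$ with $\|U\|,\|T\|\le\kappa$ and $\|T\mu_a\|\le N^{-2}$. Define $U'$ and $T'$ likewise for $F'$. Then
$$D_x=UU'F^pF'^{\,p}D_x+TD_x+T'D_x-TT'D_x.$$
In $\|\cdot\|_S$, the first term is at most $\kappa^2\Sigma$ and the last is at most $2\kappa N^{-2}$.

For the second term, use
$$\mu_a'=U'F'^{\,p-u_0}\mu'_{z_0}+T'\mu_a',\qquad\|T\mu'_{z_0}\|_S\le\kappa d(z_0)+N^{-2}.$$
These give $\|T\mu'_a\|_S\le\kappa^2d(z_0)+2\kappa N^{-2}$, so $\|TD_x\|_S\le\kappa^2d(z_0)+3\kappa N^{-2}$. The third term is symmetric. Altogether, $d(x)\le3\kappa^2\Sigma+8\kappa N^{-2}$. $\square$

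**Proof of Theorem 3.2:** We define the forecasts, then prove coverage, and finally bound the length.

*Forecasts.* Fix a block. If $X_s$ lies in it, put $y_s=X_s-a$ and $\phi_s=\big(\binom{y_s}rb^{-r}\big)_{0\le r<R}$. Otherwise put $y_s=0$ and $\phi_s=0$. With $V_t$ as in (F1), define
$$\widehat\nu^e_t=\sum_{s<t}\big(\phi_t^\top V_t^{-1}\phi_s\big)\,\langle X_{s+1}\rangle K_e^{y_s},\qquad\widehat\mu^e_t=U_{e,y_t}\widehat\nu_t^e.\tag{A.8}$$
These measures have finite support, so the supremum in Step 2 is attained.

We have $\phi_t^\top\phi_t\le3$ and $\det V_{t+1}=(1+\|\phi_t\|^2_{V_t^{-1}})\det V_t$. Consequently,
$$\sum_{t\le n}\|\phi_t\|_{V_t^{-1}}^2\le3\log\det V_{n+1}\le CR^2.\tag{A.9}$$

*Coverage.* Consider one stretch. In each block, let $e$ be the type that Lemma A.4 assigns to the true pair. For fixed $z$ and $s\in\mathcal T$, the response $(\langle X_{s+1}\rangle K_e^{y_s})(S'+z)$ lies in $[0,1]$. Its conditional mean is $\phi_s^\top\theta_z+\zeta_s$, where $\theta_z=(\nu_r(S'+z))_{r<R}$ has Euclidean norm at most $\sqrt R$ and $|\zeta_s|\le N^{-2}$. Let $\xi_s$ be the centred response. Then
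$$\widehat\nu_t^e(S'+z)-\phi_t^\top\theta_z=\phi_t^\top V_t^{-1}\Big(\sum_{s<t}\phi_s\xi_s+\sum_{s<t}\phi_s\zeta_s-\theta_z\Big).$$
The middle sum has $V_t^{-1}$-norm at most $(\sum_s\zeta_s^2)^{1/2}\le1$. Apply (F1) with $\delta'=N^{-9}$ to all blocks and all $|z|\le N^5$. Except with probability at most $3N^{-3}$, for all $t\in\mathcal T$,
$$\big|(\widehat\nu^e_t-\mu_{X_t}K_e^{y_t})(S'+z)\big|\le CR\,\|\phi_t\|_{V_t^{-1}}+N^{-2}.\tag{A.10}$$

For $x\le N$, the mean of $\mu_x$ is at most $2N$. Except with probability at most $2N^{-2}$, no observed transition from $[0,N]$ therefore leads above $N^4$. On that event, for $|z|>N^5$, the estimate in (A.10) is zero and its target is at most $N^{-2}$. So (A.10) holds for all $z$.

The second claim of Lemma A.4, the bound $\|U_{e,y}\|\le\kappa$, (A.9) and Cauchy–Schwarz now give (3.1). For (3.2), apply (F1) in dimension one, with the indicator of the block as regressor, and take a union bound over the at most $\exp(CR^2)$ blocks and pairs of types. Except with probability at most $N^{-2}$, every sum in (3.2) has modulus at most $CR|\mathcal T|^{1/2}$.

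Thus one stretch rejects the true pair with probability at most $1/N\le\delta/n$. A union bound over the $n$ stretches proves the coverage claim.

*Length.* Let $w_t$ be the diameter of the set of values $\mu_{X_t}(S)$ over the pairs retained on $X_1,\dots,X_t$, with $w_t=0$ if none is retained. By Step 4 and stationarity,
$$E|I_n(X_n)|\le\frac1n\sum_{t\le n}Ew_t.\tag{A.11}$$

Take two pairs retained on $X_1,\dots,X_t$ and a block. Let $e$ and $e'$ be their minimizers in (3.1). By Step 2, (3.1) and (3.2),
$$\sum_{s\in\mathcal T}\|\widehat\mu_s^e-\widehat\mu^{e'}_s\|_S\le2\rho+\sum_{s\in\mathcal T}\sigma_s(\mu_{X_s}-\mu'_{X_s})(S'+z_s)\le4\rho.$$
Let $n_*$ be the number of visits of $X_1,\dots,X_n$ to this block. The triangle inequality gives
$$\sum_{s\in\mathcal T}d(X_s)\le6\rho\le CR^{5/2}\sqrt{n_*}.\tag{A.12}$$

Call two disjoint non-empty sets of visits a *relation* if they have equal size and their states have equal sums. Any $2R$ visits contain a relation. Indeed, they have $4^R$ subsets but only $(2R+1)(2RN+1)<4^R$ possible pairs of size and sum, and we can delete the intersection of two subsets that share a pair.

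Process the visits to the block in time order. Put each into the first of the buckets $1,2,\dots$ in which it creates no relation. Every bucket then holds fewer than $2R$ visits. If the visit at time $t$ goes into bucket $k_t$, it forms a relation with earlier visits in each of $k_t-1$ disjoint buckets, and each side of these relations has at most $R$ elements.

Average Lemma A.5 over these relations and use (A.12). Since $\mu_x(S\setminus S')\le2/N$ for $x\le N$, we obtain
$$w_t\le CR^{7/2}\sqrt{n_*}/k_t+C/N.$$
This also holds for $k_t=1$, because $w_t\le1$. Within the block, $\sum_t1/k_t\le2R(1+\log n)\le CR^2$. Summing over the at most $CR^6$ blocks and applying Cauchy–Schwarz gives, for every sample path,
$$\sum_{t\le n}w_t\mathbf 1\{X_t\le N\}\le CR^{17/2}\sqrt n.$$
Together with $P(X_t>N)\le1/n$ and (A.11), this proves the length bound. $\square$
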